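\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\hatpi}{\hat{\pi}}

\title{Freeze and Clone: The Minimax Rate of\\ Imitation Learning from Expert Takeovers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In imitation learning from takeovers, the expert reveals an action only by executing it. Liu et al.\ (2023) studied a teacher who takes over when the student's $Q$-value gap exceeds a threshold $p$. They bounded the sub-optimality at horizon $H$ by $pH$ plus a term proportional to the frequency of these takeovers. The term $pH$ does not decrease with data, and we show that no fixed threshold improves on behavior cloning in the worst case. We give a two-stage teacher that obeys the same safety rule and replaces $pH$ by $4\sqrt{pH}\,D/N$. Here $N$ is the number of episodes and $D$ is the sum of the student's mistake bounds over the $H$ steps. If no single action costs more than $\mu$, the whole sub-optimality is $O(\sqrt{\mu H}\,D/N)$. For tabular problems with constant $\mu$, this lowers the best known rate for takeovers from $|\gS|H^2/N$ to $|\gS|H^{3/2}/N$. We also prove a lower bound for all takeover algorithms. Over general policy classes with at least $\max\{16,\sqrt{H/\mu}\}$ actions, it matches up to a constant. The minimax rate is therefore the geometric mean of the rates of behavior cloning and DAgger.
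\end{abstract}

\section{Introduction}

A policy trained by Behavior Cloning (BC) can lose the rest of an episode after one error, because the demonstrations do not show how to recover~\cite{ross2010}. With $N$ demonstrations in a tabular problem of horizon $H$, its sub-optimality is of order $|\gS|H^2/N$~\cite{limits}. DAgger~\cite{dagger} obtains expert labels along the student's own trajectories. If no action costs more than $\mu$, it achieves $\mu|\gS|H/N$ up to logarithms~\cite{interaction}.

DAgger needs the expert to say what it would do while the student does something else. Human experts find this difficult, so many systems use \emph{takeovers}: the expert assumes control, and the executed action is the label~\cite{hg,thrifty}. Each label then moves the trajectory away from the one that the student would have produced, and the analysis of DAgger no longer applies.

Liu et al.~\cite{liu} gave a theory for this setting. Their method, AdapMen, takes over when the student's $Q$-value gap exceeds $p$. Their main theorem states that
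\begin{equation}\label{eq:liu}
J(\pi^*)-J(\pi)\le pH+\delta\epsilon_bH^2,
\end{equation}
where $\delta$ is the frequency of takeovers and $\epsilon_b$ is the student's error on the states where they occur. With $N$ episodes this yields $pH+\tilde O(|\gS|H^2/N)$.\footnote{Their finite-sample theorem is printed with a further factor $\delta$ on the second term. Appendix~\ref{app:review} shows that this factor cannot be kept. It also discusses their conditional $\tilde O(|\gS|H/N)$ bound.} The threshold has two drawbacks. Errors below it are never corrected. Errors above it are never executed, so the student does not learn to recover from them. This leaves open whether takeovers can beat BC on all recoverable problems.

We show that they can, and determine by how much. Our teacher keeps the threshold for safety and also takes over at a sparse random set of time steps. Halfway through training, it freezes the teaching policy of one earlier episode, including the set of steps. The student then clones the expert at those steps, on trajectories of the frozen policy. Apart from errors above the threshold, only errors at these few steps can compound.

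The resulting bound is
\[
J(\pi^*)-\E J(\hatpi)\le 4\sqrt{pH}\,\frac DN+\delta H^2,
\]
where $\delta$ counts only the takeovers forced by the threshold. The complexity $D$ is at most $|\gS|H$ for a table and at most $\sum_h\log_2|\Pi_h|$ for finite classes $\Pi_h$. On a $\mu$-recoverable problem, the choice $p=\mu$ makes $\delta=0$. A matching lower bound for general classes shows that DAgger's rate cannot be reached by takeovers. Table~\ref{tab:rates} summarizes the comparison.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Method & Unexecuted labels & General classes & Tabular, $\mu=1$\\ \hline
BC~\cite{limits,foster} & no & $HD/N$ & $|\gS|H^2/N$\\ \hline
Stagger~\cite{stagger} & not needed & $\mu HD/N$ & $|\gS|H^2/N$\\ \hline
AdapMen~\cite{liu} & no & -- & $pH+|\gS|H^2/N$\\ \hline
Theorem~\ref{thm:main} & no & $\sqrt{\mu H}\,D/N$ & $|\gS|H^{3/2}/N$\\ \hline
Theorem~\ref{thm:lower} (lower bound) & no & $\sqrt{\mu H}\,D/N$ & --\\ \hline\hline
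DAgger~\cite{dagger,interaction,foster} & yes & $\mu D/N$ & $|\gS|H/N$\\ \hline
\end{tabular}
\caption{Sub-optimality on $\mu$-recoverable problems, $\mu\ge1$. In earlier results, logarithms are omitted and $D$ stands for $\sum_h\log|\Pi_h|$. The lower bound is shown for $|\gA|\ge\max\{16,\sqrt{H/\mu}\}$.}
\label{tab:rates}
\end{table}

\section{Related Work}

\textbf{Imitation Learning.}
Rajaraman et al.~\cite{limits,interaction} found the tabular minimax rates for demonstrations and for DAgger's feedback. Foster et al.~\cite{foster} treated general policy classes. They showed that when one rule is shared by all steps, BC is already linear in $H$ and interaction does not help in the worst case. We therefore allow a separate rule at each step, as do~\cite{interaction} and the finite-sample proof of~\cite{liu}. Sekhari et al.~\cite{sekhari} and Li and Zhang~\cite{stagger} reduce the number of labels. The Stagger algorithm of~\cite{stagger} uses one label per episode, so it can be run with takeovers, but its bound in terms of episodes is no better than that of BC. Recent work identifies benefits of on-policy labels for noisy experts~\cite{sriraman} and for value-based learners~\cite{viano}. A rate of $|\gS|H^{3/2}/N$ also appears in~\cite{limits} for a learner that knows the transitions. Our learner does not know them.

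\textbf{Human-in-the-loop.}
HG-DAgger~\cite{hg} and ThriftyDAgger~\cite{thrifty} are practical takeover methods. The work closest to ours is~\cite{liu}, from which we take the protocol, the safety rule and the decomposition through a teaching policy. Xue et al.~\cite{ts2c} bound performance in terms of the intervention rate and the discrepancy between teacher and student. Luo et al.~\cite{rlif} and Pronovost et al.~\cite{pronovost} use the occurrence of an intervention as the learning signal. Zhang et al.~\cite{uopd} analyze how executed corrections improve the return of a rollout. \v{C}ert\'ik~\cite{certik} studies runs that stop at the first error. We know of no earlier guarantee for takeovers that beats $HD/N$ on all recoverable problems with large action sets, and of no lower bound that separates takeovers from DAgger's feedback.

Several of our ingredients are standard. Random mixing of expert and student actions is used in~\cite{searn,ross2010,dagger}. Learning from a random subsample of labels is label-efficient prediction~\cite{helmbold,cesabianchi}, and we use an online-to-batch conversion~\cite{littlestone89}. The new steps are freezing and cloning the takeover schedule, and the construction in Theorem~\ref{thm:lower}.

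\section{Background}

An episodic Markov decision process has countable state and action sets $\gS$ and $\gA$, a horizon $H$, an initial distribution, transition kernels $P_h$ and rewards $r_h(s,a)\in[0,1]$. For a policy $\pi$, let $J(\pi)$ be its expected return, $d_h^\pi$ its state distribution at step $h$, and $Q_h^\pi$ its $Q$-function. A policy in place of an action means an average over its action distribution.

The expert $\pi^*=(\pi_h^*)_{h\le H}$ is deterministic and need not be optimal. The \emph{gap} of an action is
\[
\Delta_h(s,a)=Q_h^{\pi^*}(s,\pi_h^*(s))-Q_h^{\pi^*}(s,a).
\]
An instance is \emph{$\mu$-recoverable} if all gaps are at most $\mu$.

The student knows classes $\Pi_1,\dots,\Pi_H$ with $\pi_h^*\in\Pi_h$. A \emph{learner for step $h$} is a deterministic procedure that holds a rule $f_h:\gS\to\gA$. It changes the rule only on receiving a \emph{correction}, which is a pair $(s,\pi_h^*(s))$ with $f_h(s)\ne\pi_h^*(s)$. It has \emph{mistake bound} $d_h$ if, for every $\pi_h^*\in\Pi_h$, it can receive at most $d_h$ corrections. We write
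\[
D=\sum_{h=1}^H d_h .
\]
A lookup table has $d_h\le|\gS|$, and the halving algorithm has $d_h\le\log_2|\Pi_h|$. The best possible $d_h$ is the Littlestone dimension of $\Pi_h$~\cite{littlestone88,daniely}.

\section{Teacher-Student Interaction Model}

We treat the student and the rule that calls the expert as one algorithm.

\begin{definition}\label{def:protocol}
A \emph{takeover algorithm} runs $N$ episodes without knowing the transitions or rewards. At step $h$ it observes the state $s$, proposes an action $a$, and is told $\Delta_h(s,a)$. It then either executes $a$ or requests a \emph{takeover}, in which $\pi_h^*(s)$ is revealed and executed. At the end it outputs a policy $\hatpi$, which is evaluated without the expert. The algorithm and its output may be randomized and history-dependent. The algorithm is \emph{$p$-safe} if it requests a takeover whenever $\Delta_h(s,a)>p$.
\end{definition}

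The \emph{threshold rule} requests a takeover exactly when $\Delta_h(s,a)>p$, and trains the student only on the revealed state--action pairs. For a deterministic student, this is AdapMen with a fixed threshold. Our main algorithm also trains only on revealed pairs, and uses the gap only to test whether it exceeds $p$.

We will use the following identity.

\begin{lemma}[Kakade and Langford~\cite{kakade}]\label{lem:pdl}
For Markov policies $\pi_1$ and $\pi_2$,
\[
J(\pi_1)-J(\pi_2)=\sum_{h=1}^H\E_{s\sim d_h^{\pi_1}}\big[Q_h^{\pi_2}(s,\pi_1)-Q_h^{\pi_2}(s,\pi_2)\big].
\]
\end{lemma}

Given a student $\pi$ and a \emph{schedule} $B\subseteq[H]$, define the teaching policy $\pi'=\gT(\pi,B)$ by
\begin{equation}\label{eq:teach}
\pi'_h(\cdot\mid s)=
\begin{cases}
\pi_h^*(\cdot\mid s)&\text{if }h\in B\text{ or }\Delta_h(s,\pi)>p,\\
\pi_h(\cdot\mid s)&\text{otherwise.}
\end{cases}
\end{equation}
The teacher of~\cite{liu} is the case $B=\emptyset$. The policy $\gT(\pi,B)$ does not depend on $\pi_h$ for $h\in B$. These rules can therefore be retrained without changing the distribution of the data. Algorithm~\ref{alg} is built on this observation. Stage~1 finds a teaching policy with a small schedule and a high return. Stage~2 trains the student to reproduce it.

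\begin{algorithm}[h]
\caption{Freeze and Clone}\label{alg}
\begin{algorithmic}[1]
\REQUIRE threshold $p$, rate $q\in(0,1]$, number of episodes $N=2n$.
\STATE \textbf{Stage 1.} Start one learner for each step $h\in[H]$.
\FOR{$i=1,\dots,n$}
\STATE Let $f^i=(f^i_h)_{h\le H}$ be the current rules.
\STATE Draw $B_i$ by including each step independently with probability $q$.
\STATE Run one episode of $\gT(f^i,B_i)$. Whenever a takeover changes the proposed action, pass the correction to the learner for that step.
\ENDFOR
\STATE \textbf{Stage 2.} Draw $I$ uniformly from $[n]$ and freeze $(f,B)=(f^I,B_I)$. Start a new learner for each $h\in B$.
\FOR{$j=1,\dots,n$}
\STATE Let $g_h^j$, $h\in B$, be the current rules of the new learners.
\STATE Run one episode of $\gT(f,B)$. At each $h\in B$, propose $g_h^j(s_h)$ and pass any correction to the new learner.
\ENDFOR
\STATE Draw $K$ uniformly from $[n]$. Output $\hatpi_h=g_h^K$ for $h\in B$ and $\hatpi_h=f_h$ for $h\notin B$.
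\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

We begin with a bound for a fixed student, then give the finite-sample theorem and the lower bounds. All proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:population}
Let $\pi$ be a Markov policy, $B\subseteq[H]$ and $\pi'=\gT(\pi,B)$. Put $e_h(s)=1-\pi_h(\pi_h^*(s)\mid s)$, and let $\E_h$ denote expectation over $s\sim d_h^{\pi'}$. Then
\begin{align*}
J(\pi^*)-J(\pi)\le{}&\sum_{h\notin B}\E_h\big[\Delta_h(s,\pi)\,\I\{\Delta_h(s,\pi)\le p\}\big]
+H\sum_{h\in B}\E_h[e_h(s)]\\
&+H\sum_{h\notin B}\E_h\big[e_h(s)\,\I\{\Delta_h(s,\pi)>p\}\big].
\end{align*}
The first sum equals $J(\pi^*)-J(\pi')$.
\end{lemma}

This is the argument of~\cite{liu} with a schedule added. For $B=\emptyset$, the first term is at most $pH$ and the last is at most $\delta\epsilon_bH^2$, which gives~\eqref{eq:liu}. Algorithm~\ref{alg} makes both of the first two terms decay as $1/N$.

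\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with $0<p\le H$. Let $\delta$ be the expected fraction of the $nH$ steps of Stage~1 at which the proposed action has gap greater than $p$. Then $\delta\le 2D/(NH)$ and
\begin{equation}\label{eq:generalq}
J(\pi^*)-\E J(\hatpi)\le\Big(\frac pq+qH\Big)\frac{2D}{N}+\delta H^2 .
\end{equation}
In particular, for $q=\sqrt{p/H}$,
\begin{equation}\label{eq:main}
J(\pi^*)-\E J(\hatpi)\le 4\sqrt{pH}\,\frac DN+\delta H^2 .
\end{equation}
The algorithm is $p$-safe. Its expected loss of return relative to the expert, summed over all $N$ training episodes, is at most $2pD/q$. The expected number of takeovers that change the proposed action is at most $3D$.
\end{theorem}

\noindent\textbf{Remark 1.} The last term of~\eqref{eq:main} is the last term of~\eqref{eq:liu}, evaluated on our training episodes. Indeed, a deterministic student is wrong whenever its gap exceeds $p$, so $\epsilon_b=1$ on those steps. The improvement is in the first term. For a table, \eqref{eq:main} reads
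\[
J(\pi^*)-\E J(\hatpi)\le \frac{4\sqrt p\,|\gS|H^{3/2}}{N}+\delta H^2\le\frac{6|\gS|H^2}{N}.
\]
The error floor $pH$ is gone at every threshold, and the bound does not depend on $|\gA|$.

\medskip
\noindent\textbf{Remark 2.} The safety lemma of~\cite{liu} allows a total training loss of $pHN$. That guarantee still holds. In addition, for $q=\sqrt{p/H}$ the total is at most $2\sqrt{pH}\,D$, however large $N$ is.

\medskip
The last term of~\eqref{eq:main} can be absorbed when few of the student's mistakes are expensive. By a mistake we mean a proposal that differs from the expert's action.

\begin{corollary}\label{cor:tail}
Let $q=\sqrt{p/H}$.
\begin{enumerate}
\item[(a)] If the instance is $\mu$-recoverable with $0<\mu\le H$, and $p=\mu$, then $J(\pi^*)-\E J(\hatpi)\le4\sqrt{\mu H}\,D/N$.
\item[(b)] Suppose that in Stage~1 the expected number of mistakes with gap greater than $p$ is at most $p/H$ times the expected number of all mistakes. Then $J(\pi^*)-\E J(\hatpi)\le6\sqrt{pH}\,D/N$.
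\end{enumerate}
\end{corollary}

Part (b) permits catastrophic actions. For example, suppose that the share of mistakes with gap above $t$ is at most $e^{-t/\sigma}$, and that $1\le\sigma\ln H\le H$. Then (b) applies with $p=\sigma\ln H$.

The threshold rule alone cannot achieve part (a).

\begin{proposition}\label{prop:threshold}
There is a universal $c>0$ with the following property. Let $|\gS|\ge3$, $|\gA|=2$, $H\ge2$ and $N\ge1$. For the threshold rule with any fixed $p\ge0$ and any student, some $1$-recoverable instance has
\[
J(\pi^*)-\E J(\hatpi)\ge c\min\{H,\ |\gS|H^2/N\}.
\]
The same holds for every $p$-safe takeover algorithm with $p<1$.
\end{proposition}

The second statement shows that the term $\delta H^2$ cannot be dropped from~\eqref{eq:main}. The next theorem shows that the other term is optimal.

\begin{theorem}\label{thm:lower}
Let $\mu\ge1$, $H\ge2\mu$, $d\ge3$, $A\ge16$ and $N\ge1$ be integers. There are a finite state set, a set of $A$ actions, and classes $\Pi_1,\dots,\Pi_H$ with mistake bound $d$ and $\log|\Pi_h|=O(d\log(AH))$, for which the following holds. For every takeover algorithm, some $\mu$-recoverable instance with an optimal expert in $\Pi_1\times\dots\times\Pi_H$ has
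\[
J(\pi^*)-\E J(\hatpi)\ge\frac18\min\Big\{H,\ \min\{\mu A,\sqrt{\mu H}\}\,\frac{dH}{3200\,N}\Big\}.
\]
\end{theorem}

\noindent\textbf{Remark 3.} The idea is easiest to see for $\mu=1$ and large $A$. The states form about $dH$ cells of size $Z$. The expert uses one action throughout a cell, except at one hidden state. Acting correctly at that state makes the rest of the episode trivial. A student can succeed in two ways. It can learn the common actions of most cells. An episode survives only about $Z$ takeovers in new cells, so this takes about $dH/Z$ episodes. Or it can learn enough exceptional actions to reach the trivial region unaided. It needs about $dZ$ of them, and an episode reveals at most one. For $Z\approx\sqrt H$, both routes take about $d\sqrt H$ episodes. DAgger avoids the difficulty because its labels are not executed.

\section{Practical Implementation}\label{sec:practical}

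Algorithm~\ref{alg} makes one prediction and at most one update per step. If $I$ and $K$ are drawn in advance, it stores only one snapshot in each stage. It is therefore efficient whenever the underlying learners are.

\subsection{The choice of $q$}

The choice $q=\sqrt{p/H}$ requires no knowledge of $D$ or $\mu$. A smaller rate reduces the expert's workload. On a $\mu$-recoverable instance with $p=\mu$, the expected number of takeovers is $T=qHN$. For $q\le\sqrt{\mu/H}$, inequality~\eqref{eq:generalq} gives
\[
J(\pi^*)-\E J(\hatpi)\le\frac{4\mu HD}{T}.
\]
This has the same order as the guarantee of Stagger with $T$ labels~\cite{stagger}. Stagger uses $T$ episodes, whereas Algorithm~\ref{alg} can use as few as $T/\sqrt{\mu H}$.

\subsection{Small action sets}

A positive gap shows that the proposal was not the expert's action. If there are few actions, and the student may use this information, it can learn by elimination. The next statement applies the conversion of Auer and Long~\cite{auer} from full to bandit feedback.

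\begin{proposition}\label{prop:small}
Let $A=|\gA|$ be finite and $p\ge0$. There is a $p$-safe takeover algorithm with
\[
J(\pi^*)-\E J(\hatpi)\le 2pA\ln(2A)\,\frac DN+\delta H^2,
\]
where $\delta$ is the expected fraction of its proposals with gap greater than $p$.
\end{proposition}

Let $\mathcal R$ be the minimax expected sub-optimality of takeover algorithms on $\mu$-recoverable instances, for the worst classes with $A$ actions and mistake bound $d$ at each step. Corollary~\ref{cor:tail}(a), Theorem~\ref{thm:lower} and Proposition~\ref{prop:small} with $p=\mu$ give the following.

\begin{corollary}
In the parameter range of Theorem~\ref{thm:lower}, with $D=dH$, $N\ge2$ and universal constants $c,C>0$,
\[
c\min\Big\{H,\ \frac{\mu AD}{N},\ \frac{\sqrt{\mu H}D}{N}\Big\}
\le\mathcal R\le
C\min\Big\{H,\ \frac{\mu AD\ln A}{N},\ \frac{\sqrt{\mu H}D}{N}\Big\}.
\]
In particular, $\mathcal R=\Theta(\min\{H,\sqrt{\mu H}\,D/N\})$ when $A\ge\sqrt{H/\mu}$.
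\end{corollary}

\section{Conclusion}

Adding a sparse random schedule to the threshold teacher, and then cloning one frozen teaching policy, removes the error floor from the theorem of Liu et al. On recoverable problems with large action sets, the resulting rate is better than that of BC by a factor $\sqrt{H/\mu}$. It is worse than that of DAgger by the same factor, and for general classes this loss is unavoidable.

Our results assume a deterministic, realizable expert. The lower bound uses a class in which states share labels, and it applies to algorithms that learn about the expert only as in Definition~\ref{def:protocol}. We do not know whether the exponent $3/2$ is also optimal for the full tabular class with a large action set.

\appendix

\section{Proofs of Section~\ref{sec:analysis} and Section~\ref{sec:practical}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:population}}

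Lemma~\ref{lem:pdl} with $(\pi_1,\pi_2)=(\pi',\pi^*)$ gives
\[
J(\pi^*)-J(\pi')=\sum_h\E_h[\Delta_h(s,\pi')].
\]
The integrand is zero where the expert acts and equals $\Delta_h(s,\pi)$ elsewhere. By~\eqref{eq:teach}, this is the first sum in the lemma.

Lemma~\ref{lem:pdl} with $(\pi_1,\pi_2)=(\pi',\pi)$ gives
\[
J(\pi')-J(\pi)=\sum_h\E_h\big[Q_h^\pi(s,\pi')-Q_h^\pi(s,\pi)\big].
\]
This integrand is zero where the student acts. Where the expert acts, it equals
\[
\sum_{a\ne\pi_h^*(s)}\pi_h(a\mid s)\big(Q_h^\pi(s,\pi_h^*(s))-Q_h^\pi(s,a)\big)\le He_h(s),
\]
since $0\le Q_h^\pi\le H$. Adding the two identities proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $s_h^i$ be the state at step $h$ of episode $i$ in Stage~1, and put
\[
X_{i,h}=\I\{f_h^i(s_h^i)\ne\pi_h^*(s_h^i)\},\qquad
Y_{i,h}=\I\{\Delta_h(s_h^i,f_h^i(s_h^i))>p\}.
\]
Thus $\sum_{i,h}\E Y_{i,h}=nH\delta$.

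\begin{lemma}[Stage 1]\label{lem:stage1}
We have $\sum_{i,h}\E X_{i,h}\le D/q$, and $\sum_{i,h}Y_{i,h}\le D$ always.
\end{lemma}

\begin{proof}
If $X_{i,h}=1$ and $h\in B_i$, the learner for step $h$ receives a correction. Hence $\sum_iX_{i,h}\I\{h\in B_i\}\le d_h$. The variable $X_{i,h}$ is determined by the earlier episodes, by $B_i\cap[h-1]$, and by the environment's randomness up to step $h$. It is therefore independent of the event $h\in B_i$. Taking expectations gives $q\sum_i\E X_{i,h}\le d_h$.

If $Y_{i,h}=1$, the proposal is a mistake and a takeover occurs. This is also a correction, so $\sum_iY_{i,h}\le d_h$. Sum both bounds over $h$.
\end{proof}

\begin{lemma}[Stage 2]\label{lem:stage2}
With $\pi'=\gT(f,B)$,
\[
\E\sum_{h\in B}\Pr_{s\sim d_h^{\pi'}}\big(g_h^K(s)\ne\pi_h^*(s)\big)\le\frac{qD}{n}.
\]
\end{lemma}

\begin{proof}
Condition on Stage~1 and on $I$. The episodes of Stage~2 are then independent runs of the fixed policy $\pi'$, and $g_h^j$ depends only on the first $j-1$ of them. For $h\in B$, the sum
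\[
\sum_{j=1}^n\Pr_{s\sim d_h^{\pi'}}\big(g_h^j(s)\ne\pi_h^*(s)\big)
\]
therefore has the same conditional expectation as the number of corrections received by the new learner. That number is at most $d_h$. Averaging over $K$ and summing over $B$ gives the conditional bound $\sum_{h\in B}d_h/n$. Since $I$ is independent of Stage~1, $\Pr(h\in B)=q$ for every $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:stage1} gives $\delta\le D/(nH)=2D/(NH)$.

The output $\hatpi$ agrees with $f$ outside $B$, so $\gT(\hatpi,B)=\gT(f,B)=\pi'$. Apply Lemma~\ref{lem:population} to $\hatpi$ and $B$, and call its three terms $T_1,T_2,T_3$. Since $f$ is deterministic,
\[
T_1\le p\sum_h\Pr_{s\sim d_h^{\pi'}}\big(f_h(s)\ne\pi_h^*(s)\big),\qquad
T_3\le H\sum_h\Pr_{s\sim d_h^{\pi'}}\big(\Delta_h(s,f_h(s))>p\big).
\]
An update at step $h$ does not affect the rules for later steps. So, given $(f^i,B_i)$, episode $i$ of Stage~1 is a run of $\gT(f^i,B_i)$. Averaging over $I$ gives
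\[
\E T_1\le\frac pn\sum_{i,h}\E X_{i,h}\le\frac{pD}{qn},\qquad
\E T_3\le\frac Hn\sum_{i,h}\E Y_{i,h}=\delta H^2 .
\]
Lemma~\ref{lem:stage2} gives $\E T_2\le qHD/n$. This proves~\eqref{eq:generalq}, and~\eqref{eq:main} follows.

Safety is immediate from~\eqref{eq:teach}. By Lemma~\ref{lem:population}, $T_1=J(\pi^*)-J(\pi')$, and $\pi'$ is a uniformly chosen teaching policy of Stage~1. Each stage therefore has expected total loss $n\E T_1\le pD/q$.

Finally, consider the takeovers that change the proposal. There are at most $D$ in Stage~1, and at most $D$ at the scheduled steps of Stage~2. At the other steps of Stage~2, their expected number is $n\E T_3/H\le nH\delta\le D$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tail}}

In case (a), no gap exceeds $p$, so $\delta=0$. In case (b), Lemma~\ref{lem:stage1} gives
\[
\delta H^2=\frac Hn\sum_{i,h}\E Y_{i,h}\le\frac pn\sum_{i,h}\E X_{i,h}\le\frac{pD}{qn}=2\sqrt{pH}\,\frac DN .
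\]
Substitute into~\eqref{eq:main}. \qed

\subsection{Proof of Proposition~\ref{prop:threshold}}

We adapt the rare-state constructions of~\cite{limits,interaction}. Write $S=|\gS|$. There are $S-2$ rare states, one common state and a trap. Let $\rho$ give mass $\eta=1/(N+S)$ to each rare state and the rest to the common state. The initial state is drawn from $\rho$.

Choose all the actions $\pi_h^*(s)$ as independent uniform bits. Outside the trap, the expert's action leads to a new draw from $\rho$, and the other action leads to the trap. The trap is absorbing. In every state, including the trap, the expert's action earns $1$ and the other action earns $0$. Every non-expert action thus has gap exactly $1$. It suffices to bound the sub-optimality averaged over the expert.

If $p\ge1$, the threshold rule reveals nothing to the student. The output is independent of the expert and has average sub-optimality $H/2$.

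If $p<1$, a $p$-safe algorithm executes only expert actions. The training states are then independent draws from $\rho$. Given the training history, the expert's actions at unvisited pairs $(h,s)$ are still independent uniform bits. These pairs include the trap at every step.

Draw $x_1,\dots,x_H$ independently from $\rho$, and use them as the states of the test episode until it is trapped. The events that $x_h$ is a rare state never visited at step $h$ in training are independent over $h$. Each has probability
\[
\gamma=(S-2)\eta(1-\eta)^N\ge\frac{S-2}{e(N+S)} .
\]
Let $L=\lfloor H/2\rfloor$. One of the first $L$ events occurs with probability at least $\frac12\min\{1,\gamma L\}$. At the first such step, the output is either already trapped or errs with probability $1/2$. It then loses $1/2$ per step on average, for at least $H/2$ steps. The average sub-optimality is at least $\frac H{16}\min\{1,\gamma L\}$. Since $\gamma L\ge SH/(18e\max\{N,S\})$, the claim follows. \qed

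\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Parameters.} Put
\[
k=\Big\lfloor\frac H{2\mu}\Big\rfloor,\quad
d'=\Big\lfloor\frac d3\Big\rfloor,\quad
m=\mu d',\quad
b=\min\{A,\sqrt k\},\quad
Z=\Big\lceil\frac{16k}{b}\Big\rceil,\quad
\lambda=\min\Big\{1,\frac{bm}{320N}\Big\},
\]
and $\nu=\lambda N$. We will use
\begin{equation}\label{eq:params}
\mu k\ge\frac H4,\qquad Z\le\frac{17k}{b},\qquad ZA\ge16k,\qquad Z\ge16b,\qquad \nu\le\frac{bm}{320}.
\end{equation}

\paragraph{Instances.} Divide the first $2\mu k$ steps into $k$ blocks. A block consists of $\mu$ \emph{asking} steps followed by $\mu$ \emph{paying} steps. Each asking step owns $d'$ \emph{cells}, so each block has $m$ cells. A cell $c$ consists of the $Z$ \emph{question states} $(c,z)$, $z\in[Z]$. There are four further states: \textsf{wait}, \textsf{right}, \textsf{wrong} and \textsf{retired}.

Each cell has a parameter $\theta_c=(u_c,v_c,z_c)\in[A]\times[A]\times[Z]$. The expert plays $u_c$ at the \emph{exceptional} state $(c,z_c)$, and $v_c$ at the other states of the cell. At the four further states, all actions have the same effect and the expert plays action $1$.

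With probability $1-\lambda$, an episode starts in \textsf{retired}, which is absorbing. Otherwise it starts \emph{active}, and it remains active until it enters \textsf{retired}. An active episode is asked one question in each block, uniform among the block's $mZ$ question states. To implement this, suppose that no question has been asked in the block before its $j$th asking step. The state at that step is then a uniform question state of the step with probability $1/(\mu-j+1)$, and \textsf{wait} otherwise.

An answer is \emph{right} if it is the expert's action. Executing the right answer at an exceptional state leads to \textsf{retired}. Any other executed answer leads to \textsf{right} or \textsf{wrong}, as appropriate, for the rest of the block. The reward is $1$ at a paying step in state \textsf{right} or \textsf{retired}, and $0$ in all other cases.

The expert earns $\mu k$ and is optimal. A wrong answer has gap $\mu$, and all other gaps are zero. For every policy $\pi$,
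\begin{equation}\label{eq:loss}
J(\pi^*)-J(\pi)=\mu\,\E[\text{number of wrong answers}].
\end{equation}

\paragraph{Classes.} Let $\Pi_h$ contain the expert rules at step $h$ for all values of the parameters. Then $|\Pi_h|\le(A^2Z)^{d'}$. In each cell, let the learner predict the stored label at states already corrected, and the most recently received label elsewhere. It errs at most once at the exceptional state. A mistake at another state is either the first mistake in the cell or the next one after the exceptional mistake. There are thus at most three mistakes per cell, and the mistake bound is $3d'\le d$.

\paragraph{Posterior.} Draw the parameters $\theta_c$ independently and uniformly. It suffices to bound the average sub-optimality, and we may fix the random bits of the algorithm and of its output. View the evaluation as an additional \emph{test episode} with no takeovers. For every episode, draw in advance its initial status and one question for each block. These draws are independent of each other and of the parameters.

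At a question in cell $c$, the algorithm observes the gap, possibly the expert's action, and the next state. These are functions of $\theta_c$, the question and the algorithm's choices. Given the past, no other observation depends on the parameters. Hence, given any history, the parameters are independent, and each $\theta_c$ is uniform on the values consistent with the observations made in cell $c$.

Call a cell \emph{fresh} if it has been visited fewer than $A/4$ times, and every visit had a wrong proposal and no takeover.

\begin{lemma}\label{lem:fresh}
Suppose that question $(c,z)$ is asked while $c$ is fresh. Given the history, the proposal is right with probability at most $2/A$. Given also that the proposal is wrong, $z=z_c$ with probability at least $1/(2Z)$.
\end{lemma}

\begin{proof}
In both cases the posterior of $\theta_c$ is the prior conditioned on an event $F$, which says that at most $A/4+1\le A/2$ specified answers are wrong. Under the prior, and given any value of $z_c$, a specified answer is right with probability $1/A$. So $\Pr(F\mid z_c)\ge1/2$. Consequently
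\[
\Pr(\text{proposal right}\mid F)\le\frac{1/A}{1/2},\qquad
\Pr(z_c=z\mid F)\ge\Pr(z_c=z)\Pr(F\mid z_c=z)\ge\frac1{2Z}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:opened}
The expected number of cells that are not fresh after training is at most $km/8$.
\end{lemma}

\begin{proof}
In expectation, $\nu$ training episodes start active, and at most $\nu k$ questions are asked. A cell stops being fresh in one of three ways.
\begin{enumerate}
\item Its number of visits reaches $A/4$. This happens to at most $4\nu k/A$ cells in expectation.
\item A proposal is right. By Lemma~\ref{lem:fresh}, this happens to at most $2\nu k/A$ fresh cells in expectation.
\item A wrong proposal is followed by a takeover. The decision to take over is a function of the history. By Lemma~\ref{lem:fresh}, each such takeover retires the episode with conditional probability at least $1/(2Z)$. An active episode retires at most once, so the expected number of such takeovers is at most $2Z\nu$.
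\end{enumerate}
By~\eqref{eq:params} and $A\ge b$, the total is at most $6\nu k/A+2Z\nu\le40\nu k/b\le km/8$.
\end{proof}

From now on, condition on the test episode starting active. This event is independent of the parameters and of training.

\begin{lemma}\label{lem:retire}
The test episode retires with probability at most $1/4$.
\end{lemma}

\begin{proof}
Call a cell \emph{exposed} if a training episode retired there, or if its exceptional state was visited at least $A/2$ times in training. The expected number of training visits to exceptional states is at most $\nu k/Z$. The expected number of exposed cells is therefore at most
\[
\nu+\frac{2\nu k}{ZA}\le2\nu .
\]
A given question state is drawn for the test episode with probability $1/(mZ)$. So the test episode meets the exceptional state of an exposed cell with probability at most $2\nu/(mZ)$.

Now suppose that the test episode is at the exceptional state of an unexposed cell $c$. Condition on the history and on all the values $v_{c'}$ and $z_{c'}$, which together determine whether this is the case. There were fewer than $A/2$ earlier visits to this state. Each had a wrong proposal and no takeover, since otherwise an episode would have retired there. Observations at other states do not involve $u_c$. Thus $u_c$ is uniform on at least $A/2$ values, and the test answer is right with probability at most $2/A$.

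The test episode meets at most $k/Z$ exceptional states in expectation. By~\eqref{eq:params}, its probability of retiring is at most
\[
\frac{2\nu}{mZ}+\frac{2k}{ZA}\le\frac{b}{160Z}+\frac18\le\frac14 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each block of the test episode has a right answer, a wrong answer, or no question. The cell drawn for a block is uniform among its $m$ cells and independent of training. Lemmas~\ref{lem:fresh} and~\ref{lem:opened} therefore bound the expected number of right answers by
\[
\frac1m\cdot\frac{km}{8}+\frac{2k}{A}\le\frac k4 .
\]
By Lemma~\ref{lem:retire}, the expected number of blocks with no question is at most $k/4$. The expected number of wrong answers is thus at least $k/2$.

Removing the conditioning and using~\eqref{eq:loss}, the average sub-optimality is at least $\lambda\mu k/2\ge\lambda H/8$. Finally, $d'\ge d/5$ and $\mu\sqrt k\ge\frac12\sqrt{\mu H}$, so
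\[
bm\ge\frac d{10}\min\{\mu A,\sqrt{\mu H}\}.
\]
Substituting this into the definition of $\lambda$ proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:small}}

For each step $h$, keep a weighted collection of copies of its learner. Start with one copy of weight $1$. Extend the learner arbitrarily to label sequences that are inconsistent with $\Pi_h$. Propose the weighted plurality action, breaking ties by a fixed order, and request a takeover exactly when its gap exceeds $p$.

Whenever a proposal $a$ at a state $s$ has positive gap, replace each copy that voted for $a$ by $A-1$ children, one for each $a'\ne a$. The child for $a'$ receives the correction $(s,a')$ and has $1/(2A)$ times its parent's weight.

The replaced copies held at least a $1/A$ share of the weight. Each update therefore multiplies the total weight by at most $1-1/(2A)$. A positive gap implies $a\ne\pi_h^*(s)$, so there is always a copy that has received only true corrections. It has received at most $d_h$ of them, and its weight is at least $(2A)^{-d_h}$. The number of updates at step $h$ is thus at most $2A\ln(2A)\,d_h$.

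Output the plurality rules held at the start of a uniformly chosen episode, and apply Lemma~\ref{lem:population} with $B=\emptyset$. As in the proof of Theorem~\ref{thm:main}, the first term has expectation at most $p/N$ times the expected number of proposals with positive gap. The second term is zero, and the third has expectation $\delta H^2$. \qed

\section{Review of the Previous Guarantees}\label{app:review}

\textbf{The finite-sample bound.} Theorem~5.3 of~\cite{liu} is printed as $pH+\delta|\gS|H^2/N$, up to logarithms. Online learning controls the loss per step of interaction, which is $\delta\epsilon_b$. The printed bound uses this guarantee for $\epsilon_b$, the loss per stored sample. Substituting $\delta\epsilon_b=\tilde O(|\gS|/N)$ into~\eqref{eq:liu} gives the form in Table~\ref{tab:rates}.

The extra factor $\delta$ cannot be recovered by a different proof. Fix $|\gS|$, $|\gA|$ and $H$, and take $p=N^{-2}$. The student in that proof runs exponentiated gradient with step size $1/2$ at each pair $(h,s)$. A state at which a takeover occurs has empirical weight at least $1/H$ in its episode. After $j$ takeovers at a pair, the student's mean gap there is therefore at most $H|\gA|e^{-j/(2H)}$. Each pair then triggers $O(\log N)$ takeovers, so the expected takeover frequency is $O(\log N/N)$ on every instance. The printed bound would be $\tilde O(N^{-2})$. But on the instances of Proposition~\ref{prop:threshold}, the unvisited initial states alone cost $\gamma/2=\Omega(1/N)$ on average.

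\textbf{The conditional bound.} Corollary~5.2 of~\cite{liu}, and the $\tilde O(|\gS|H/N)$ rate drawn from it, assume that the student's gap over \emph{all} steps has mean and sub-exponential scale $O(\epsilon_b)$. The gaps are thus assumed to shrink at the rate being proved. Lemma~\ref{lem:population} contains~\eqref{eq:liu} and so gives that corollary under the same hypothesis. We do not improve this conditional rate. Theorem~\ref{thm:main} makes no assumption on the gaps. Corollary~\ref{cor:tail} restricts only the cost of a mistake once it is made, and that cost need not decrease with $N$.

\end{document}
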